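# The Price of Discretizing Contexts in Bandits with Knapsacks for a Conversion Model

Claude

*Autonomous unpublished manuscript*

## Abstract

We study contextual bandits with knapsacks for the conversion model of Li and Stoltz (2022), where a known reward and known costs are realized together or not at all. In their regret bounds, the error of learning the $m$ parameters of the model is not multiplied by the price $\mathrm{OPT}/B$ of the budget. These bounds require finitely many contexts, but the authors suggest that they survive if one learns on the full contexts and discretizes only to choose actions. We show that they do not, even against the best static policy for the same discretization.

Let $D$ be the largest factor by which a cost-to-reward ratio varies within a segment of the discretization. Their policy asymptotically secures a fraction $1/D$ of the benchmark, and in the worst case no more. Over all policies acting on segments, for a fixed number of resources and up to logarithmic factors, the minimax regret is
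$$\min\Bigl\{\mathrm{OPT},\ m\sqrt{\mathrm{OPT}\,\min\{D,\,1+\mathrm{OPT}/B\}}\Bigr\}.$$
The lower bound holds on one problem for every choice of the segments, whose number may be doubly exponential in $m$ once $m\gtrsim\ln \mathrm{OPT}$. With an unknown context distribution, $N$ segments and $K\ge 2^m$ actions, the factor $m$ becomes $\sqrt{m^2+N\ln K}$, again with matching bounds.

## 1 Introduction and Literature Review

We consider contextual bandits with knapsacks [CBwK]. A learner picks actions for i.i.d. contexts and maximizes its rewards over $T$ rounds, while keeping $d$ cumulative costs below a budget $B$. In the conversion model of Li and Stoltz (2022), an offer is accepted with a probability given by an $m$-dimensional logistic model, and only then yields its reward and costs. For a known distribution on a finite context set, their regret bound is of order
$$(\mathrm{OPT}/B)\sqrt T+m\sqrt T,$$
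where $\mathrm{OPT}$ is the value of the best static policy. Here the dimension and the price of the budget appear in separate terms. In the bounds for linear CBwK (Agrawal and Devanur, 2016), they are multiplied.

Their policy solves a linear program over all contexts. For continuous contexts, they propose to fit the logistic model on the full contexts and to solve the program over finitely many segments. This is the policy run in their simulations, and it amounts to setting a grid of discounts by customer segment. They argue, without a formal statement, that the guarantees carry over (their Section 2.2 and Appendix F.2). A discretization of course lowers the benchmark. We set this loss aside and ask what can be achieved against the lowered benchmark.

**Literature review on lower bounds.** Without contexts and with $K$ arms, Badanidiyuru et al. (2018) showed that the optimal regret is $\min\{\mathrm{OPT},\sqrt{K\,\mathrm{OPT}}+\mathrm{OPT}\sqrt{K/B}\}$, up to logarithmic factors. This is the closest earlier result, and we reuse their idea of actions that differ mainly in their expected costs. Lower bounds for CBwK appear in Badanidiyuru et al. (2014), Han et al. (2023) and Slivkins et al. (2023). Chzhen et al. (2023) give a proof scheme for a problem-dependent one. None of these bounds accounts for a coupling between rewards and costs. Li and Stoltz (2022, Section 7) ask for lower bounds that are tight for all values of $T$, $B$ and $\mathrm{OPT}$. We provide such bounds for the discretized model.

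**Literature review on coarse contexts.** The dual strategy of Chzhen et al. (2023) and the episodic policy of Cheung and Li (2025) handle conversion models with infinitely many contexts, by acting on the full context. Badanidiyuru et al. (2014, 2018) use reward-to-cost ratios to control the error of discretizing *actions*. Contexts partly revealed after the decision were studied by Kirschner and Krause (2019) and Wang et al. (2023) without budgets, and by Chen et al. (2024) with budgets but without a conversion model.

**Outline and main contributions.** Section 2 defines the spread $D$ of a discretization. It shows that the discretized policy of Li and Stoltz has worst-case ratio exactly $1/D$, so that its regret can be linear for every $D>1$ (Theorem 1). Section 3 describes a replacement policy. Section 4 contains our main result, a lower bound for all policies that no choice of segments avoids (Theorem 2), and a matching upper bound (Theorem 3). Section 5 treats unknown context distributions (Theorem 4). Complete proofs are in the appendices.

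**Notation.** We write $[n]=\{1,\dots,n\}$, $\|v\|_A=\sqrt{v^{\mathsf T}Av}$ and $\eta(z)=1/(1+e^{-z})$. The Kullback–Leibler divergence between Bernoulli distributions is denoted by $\mathrm{kl}$. The fraction of coordinates in which two sign vectors differ is $\mathrm{ham}(w,\sigma)$. The symbols $\widetilde O$ and $\widetilde\Theta$ hide logarithmic factors in $T$, $m$, $d$ and the number $N$ of segments.

## 2 Learning Protocol and a Counterexample

### 2.1 Learning Protocol and Modeling Assumptions

The action set $\mathcal A$ consists of $K$ actions and a no-op action $a_{\rm null}$. The context set $\mathcal X$ is any measurable space. The rewards $r(a,x)\in[0,1]$, the costs $c_i(a,x)\in[0,1]$ for $i\in[d]$, and the features $\varphi(a,x)\in\mathbb R^m$ are known. They all vanish at $a_{\rm null}$, and $\|\varphi\|\le1$.

The conversion probability is $P(a,x)=\eta(\varphi(a,x)^{\mathsf T}\theta_\star)$, where $\theta_\star$ is an unknown element of a known bounded convex set $\Theta$. A *segmentation* is a measurable map $g:\mathcal X\to[N]$, fixed before the first round.

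> **Box A: CBwK for a conversion model, with decisions made by segment**
>
> For rounds $t=1,\dots,T$:
> 1. Based on the past, the learner picks a distribution over $\mathcal A$ for each segment.
> 2. A context $x_t\sim\nu$ is drawn independently, and $a_t$ is drawn from the distribution picked for $g(x_t)$.
> 3. A conversion $y_t\sim\mathrm{Ber}(P(a_t,x_t))$ is drawn. The learner gains $r(a_t,x_t)y_t$ and pays $c_i(a_t,x_t)y_t$ for each $i$.
> 4. The learner records $a_t$, $y_t$ and the full context $x_t$.

We call such a learner a *$g$-policy*. It is *feasible* if each total cost is at most $B$ almost surely. Its expected total reward is denoted by $\mathrm{REW}$.

**Benchmark.** A *cell* is a pair $j=(a,s)$ such that $r(a,\cdot)$ is not identically zero on segment $s$. Other pairs bring no reward and may be replaced by the no-op action. For $f\in\{r,c_1,\dots,c_d\}$ and a function $Q$ on $\mathcal A\times\mathcal X$, let
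$$f_j[Q]=\mathbb E_{X\sim\nu}\bigl[f(a,X)\,Q(a,X)\,\mathbf 1\{g(X)=s\}\bigr].$$
We abbreviate $r_j=r_j[P]$ and $c_{ij}=c_{ij}[P]$. Static $g$-policies are the elements of $\Pi=\{\pi\ge0:\sum_a\pi_{(a,s)}\le1\text{ for all }s\}$, where the remaining mass goes to $a_{\rm null}$. The benchmark is
$$\mathrm{OPT}_g=\max\Bigl\{T\sum_j\pi_jr_j\ :\ \pi\in\Pi,\ \ T\sum_j\pi_jc_{ij}\le B\ \text{ for all }i\Bigr\},$$
and $\pi^\star$ denotes a maximizer. We write $\mathrm{OPT}_1$ when there is a single segment, and $\mathrm{OPT}$ when policies may use the full context. Thus $\mathrm{OPT}_1\le\mathrm{OPT}_g\le\mathrm{OPT}$.

**Spread.** For a cell $j=(a,s)$, with $x$ ranging over segment $s$, let
$$\rho_{ij}=\inf_{x:\,r(a,x)>0}\frac{c_i(a,x)}{r(a,x)},\qquad M_{ij}=\sup_x c_i(a,x),\qquad M_j=\max_iM_{ij}.$$
The *spread* of $g$ is the smallest $D\ge1$ such that $c_i(a,x)\le D\rho_{ij}\,r(a,x)$ on every cell and for every $i$. It is infinite if there is no such $D$. Segments reduced to single contexts have spread $1$. If the spread is at most $D$, then
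$$\rho_{ij}\,r_j\le c_{ij}\qquad\text{and, when }D<\infty,\qquad M_{ij}\le D\rho_{ij}.\tag{1}$$
Throughout, $V\ge1$ is an upper bound on $\mathrm{OPT}_g$, and
$$D^\star=\min\{D,\ 1+V/B\}.$$

**Estimating $\theta_\star$.** Let $\|\Theta\|=\sup_{\theta\in\Theta}\|\theta\|$, and let $\kappa\ge4$ be the supremum of $1/\dot\eta(\varphi(a,x)^{\mathsf T}\theta)$ over $a$, $x$ and $\theta\in\Theta$. For $\lambda\ge1$ and $\delta\in(0,1)$, set
$$\Sigma_t=\kappa\lambda\,\mathrm{Id}+\sum_{n\le t}\varphi(a_n,x_n)\varphi(a_n,x_n)^{\mathsf T},\qquad 
\gamma_t=\sqrt\lambda\Bigl(\|\Theta\|+\frac12\Bigr)+\frac2{\sqrt\lambda}\ln\Bigl(\frac{2^m}\delta\Bigl(1+\frac t{4m\lambda}\Bigr)^{m/2}\Bigr).$$
Let $\hat\theta_t\in\Theta$ be the projected, $\lambda$-regularized maximum-likelihood estimator of Faury et al. (2020). We use it only through the following published facts.

**Lemma 1** (Faury et al., 2020, and Abbasi-Yadkori et al., 2011, in the form given by Li and Stoltz, 2022, Appendix C, Step 3, and Lemma 2). *For any sampling strategy, with probability at least $1-\delta$, for all $t\ge1$, $a$ and $x$,*
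$$\bigl|\varphi(a,x)^{\mathsf T}(\hat\theta_t-\theta_\star)\bigr|\le2\gamma_t\sqrt{\kappa(1+2\|\Theta\|)}\ \|\varphi(a,x)\|_{\Sigma_t^{-1}}.$$
*Moreover, $\sum_{t\le T}\|\varphi(a_t,x_t)\|^2_{\Sigma_{t-1}^{-1}}\le2m\ln(1+T)$ always holds.*

### 2.2 The Policy of Li and Stoltz, Run on Segments

Let $\nu$ be known. The policy of Li and Stoltz uses $\lambda=m\ln(1+T/m)$, the working budget $B'=B-2-\sqrt{2T\ln(4d/\delta)}$, and the upper bounds
$$U_t=\min\{\eta(\varphi^{\mathsf T}\hat\theta_t)+\varepsilon_t,\,1\},\qquad\text{where}\quad\varepsilon_t=\gamma_t\sqrt{\kappa(\|\Theta\|+1/2)}\,\|\varphi\|_{\Sigma_t^{-1}}.$$
Its first action is arbitrary, and it stops once a cumulative cost exceeds $B-1$. Otherwise, its discretized version plays at round $t$ a solution of
$$\max_{\pi\in\Pi}\ \sum_j\pi_j\,r_j[U_{t-1}]\qquad\text{under}\qquad\sum_j\pi_j\,c_{ij}[U_{t-1}]\le B'/T\quad\text{for all }i.\tag{2}$$

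On a single context, an overestimate $U\ge P$ can be undone by making the offer with probability $P/U$. This is why (2) is optimistic in the original setting, although it overestimates costs. On a segment, $U$ also changes the relative weights of the contexts, and no single probability corrects this.

**Theorem 1.** *Fix $\delta\in(0,1)$ and consider the policy above.*

*(i) Suppose that $g$ has spread $D<\infty$, that $T\ge2m$ and that $B'>B/2$. Then, with probability at least $1-2\delta$,*
$$\sum_{t\le T}r(a_t,x_t)y_t\ \ge\ \frac{B'}{B}\,\frac{\mathrm{OPT}_g}{D}-E_T-\sqrt{2T\ln(4/\delta)}-1,$$
*where $E_T=O(m\sqrt T\ln T)$ is the estimation term of Li and Stoltz (2022, Theorem 1).*

*(ii) For all $D\in(1,\infty)$ and $\epsilon>0$, there are a constant $b_0>0$ and a problem with $m=d=1$, $K=2$, two contexts, one segment and spread $D$, with the following property. For $B=b_0T$ and all large $T$, we have $\mathrm{OPT}_g=\Omega(T)$ and, almost surely,*
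$$\sum_{t\le T}r(a_t,x_t)y_t\ \le\ 1+(1+\epsilon)\,\frac{\mathrm{OPT}_g}{D}.$$

The proof is in Appendix A. The theorem does not contradict the results of Li and Stoltz for finite context sets, which correspond to $D=1$.

## 3 Description of the Adaptive Policy Considered

The policy below shows that our lower bounds are tight. It takes as inputs $V$ and a bound $D\in[1,\infty]$ on the spread. For $T\ge2$, let
$$\ell=1+\ln(dT),\qquad\tau=\sqrt{\frac{\ell\,V}{B\min\{V,\,dDB\}}},\qquad B_T=B-\frac\ell\tau,\qquad b=\frac{B_T}T.$$
If $B_T\le0$, the policy always plays $a_{\rm null}$. Otherwise, it uses only the cells with $\tau M_j\le1$, and weights their costs by $\omega_j=1+\tau M_j\in[1,2]$.

**Confidence bounds.** At each round, the policy computes from the past some bounds $0\le r_j^-\le r_j^+$ and $0\le c_{ij}^-\le c_{ij}^+$. It also computes *uncertainties* $I_j\ge0$ such that
$$(r_j^+-r_j^-)^2\le r_j^+I_j\qquad\text{and}\qquad(c_{ij}^+-c_{ij}^-)^2\le M_{ij}\,c_{ij}^+I_j.\tag{3}$$
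We omit the round index when it is clear.

To define these quantities, take $\delta=1/T$, $\lambda=m\ln(2T)$, any $\hat\theta_0\in\Theta$, and
$$\beta=2(\|\Theta\|+7/2)\sqrt{\kappa\lambda(1+2\|\Theta\|)}.$$
At round $t$, define the following functions of $(a,x)$:
$$P^\pm=\eta\bigl(\varphi^{\mathsf T}\hat\theta_{t-1}\pm\beta\|\varphi\|_{\Sigma_{t-1}^{-1}}\bigr),\qquad h=\min\bigl\{1,\ \beta^2\|\varphi\|^2_{\Sigma_{t-1}^{-1}}\bigr\}.$$
When $\nu$ is known, we set
$$r_j^\pm=r_j[P^\pm],\qquad c_{ij}^\pm=c_{ij}[P^\pm],\qquad I_{(a,s)}=\mathbb E_{X\sim\nu}\bigl[h(a,X)\mathbf 1\{g(X)=s\}\bigr].\tag{4}$$
Appendix D.2 gives the version for unknown $\nu$.

> **Box B: Optimistic linear program followed by thinning**
>
> At each round:
>
> **Phase 0.** If some cumulative cost exceeds $B-1/\tau$, play $a_{\rm null}$. Otherwise, proceed.
>
> **Phase 1.** Compute the bounds and uncertainties, and set $\tilde c_{ij}=\max\{c_{ij}^-,\ \rho_{ij}r_j^+\}$.
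>
> **Phase 2.** Compute the value $W$ and a solution $\tilde\pi$ of
> $$\max_{\pi\in\Pi}\ \sum_j\pi_jr_j^+\qquad\text{under}\qquad\sum_j\pi_j\omega_j\tilde c_{ij}\le b\quad\text{for all }i.$$
> If $W=0$, play $a_{\rm null}$.
>
> **Phase 3.** Otherwise, form two candidates.
> - *Global thinning:* $\pi=\alpha\tilde\pi$, with the largest $\alpha\in[0,1]$ such that $\alpha\sum_j\tilde\pi_j\omega_jc_{ij}^+\le b$ for all $i$.
> - *Cellwise thinning:* $\pi_j=\alpha_j\tilde\pi_j$, with the largest $\alpha_j\in[0,1]$ such that $\alpha_jc_{ij}^+\le\tilde c_{ij}$ for all $i$.
>
> Let $\xi(\pi)=1-\sum_j\pi_jr_j^-/W$ and $I(\pi)=\sum_j\pi_jI_j$. Play the candidate $\pi_t$ with the smaller ratio $\xi(\pi)^2/I(\pi)\in[0,\infty]$, where $0/0=0$.

The policy is feasible, because each cell it uses costs at most $1/\tau$. It solves one linear program with at most $NK$ variables per round.

## 4 Analysis for a Known Context Distribution $\nu$

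In the next theorem, the problem is fixed first. The learner then chooses both the segmentation and the policy, knowing everything but $\theta_\star$.

**Theorem 2.** *Let $m\ge2$, $B\ge1$, $1\le V\le T$ and $D\in[1,\infty]$, and let $\Theta$ be the centered Euclidean ball of radius $2$. There is a problem $(\mathcal X,\nu,\mathcal A,r,c,\varphi)$, with $\mathcal X$ finite, $d=1$ and $K\le2^m$, in which all segmentations have spread at most $D$ and $\mathrm{OPT}\le V$ for all $\theta_\star$, and which has the following property. For every segmentation $g$ with*
$$\ln N\le10^{-5}\,e^{m/16}/V\tag{5}$$
*and every feasible $g$-policy, there is $\theta_\star\in\Theta$ such that*
$$\mathrm{OPT}_g-\mathrm{REW}\ \ge\ \mathrm{OPT}_1-\mathrm{REW}\ \ge\ 10^{-5}\min\bigl\{V,\ m\sqrt{VD^\star}\bigr\}.$$

Condition (5) always allows $N=1$. Note that the bound holds even against the best policy that ignores contexts altogether.

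**Theorem 3.** *Suppose that $\nu$ is known, that $g$ has spread at most $D$, that $\mathrm{OPT}_g\le V$ and that $T\ge2$. For every $B>0$, the policy of Box B satisfies*
$$\mathrm{OPT}_g-\mathrm{REW}\le2\sqrt{\Gamma\,VD^\star}+2\sqrt{\ell\,V\min\{V/B,\ dD\}}+5,\tag{6}$$
*where $\Gamma=2m\beta^2\ln(1+T)=O\bigl(\kappa(1+\|\Theta\|)^3m^2\ln^2T\bigr)$.*

Take $\Theta$ as in Theorem 2, so that $\kappa$ is bounded by a numerical constant. Up to logarithmic factors, the first term of (6) dominates when $d\le m^2$, and for all $d$ when $D\ge V/B$. In both cases, the minimax regret is
$$\widetilde\Theta\Bigl(\min\Bigl\{V,\ m\sqrt{V\min\{D,\ 1+V/B\}}\Bigr\}\Bigr).$$
We draw three consequences.

*No policy recovers the additive bound.* Take $V=T$, $B=T^{2/3}$, $m=\lceil T^{1/3}\rceil$ and $D=\infty$. The context set of Theorem 2 is finite, so Theorem 1 of Li and Stoltz gives a regret $\widetilde O(T^{5/6})$ against $\mathrm{OPT}$ when actions may depend on the full context. Yet every $g$-policy satisfying (5) has worst-case regret $\Omega(T)$ against the smaller benchmark $\mathrm{OPT}_1$.

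*The required budget depends on the dimension.* For $D=\infty$, $V\ge B$ and small $\epsilon$, a regret $\epsilon V$ is achievable exactly when $B\gtrsim m^2/\epsilon^2$, up to logarithmic factors.

*Segments should follow the costs on a logarithmic scale.* The proof of Theorem 3 uses the spread only through (1). Since $r\le1$, this condition holds with $D=2$ once each $c_i(a,\cdot)$ varies by a factor at most $2$ on each segment, whatever the conversion probabilities. Suppose that $c_i(a,x)=\psi_i(a)\chi_i(x)$, as in the loan application of Li and Stoltz, with $\chi_i\in[\chi_{\min},1]$. It then suffices to split each segment into $(1+\log_2(1/\chi_{\min}))^d$ pieces. Theorem 2 shows that no such remedy exists for general costs.

### 4.1 Proof Sketch for Theorem 2

The detailed proof is in Appendix B.

**First,** an action is a pair $(u,w)$, where $u$ is one of exponentially many *channels* and $w$ is a sign vector. The context contains one independent bit per channel. With probability of order $1/D^\star$, this bit makes the channel *heavy*, which multiplies its cost by about $D^\star$. The vector $w$ affects only the conversions on heavy contexts.

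**Second,** a segment label carries at most $\ln N$ nats about the context. Some channel $u^\star$ is therefore almost independent of the label, and we choose $\theta_\star$ so that $u^\star$ is the only good channel.

**Third,** the learner must then make offers to heavy contexts, which use a constant share of the budget. It can reduce their conversion rate only by finding the right $w$.

**Fourth,** the budget pays for about $V/D^\star$ heavy offers. The logit on heavy contexts can thus be optimized only up to $m\sqrt{D^\star/V}$, and this fraction of the benchmark is lost.

### 4.2 Discussion on the Main Technical Novelties

The fourth step is the usual hypercube argument for linear bandits (Lattimore and Szepesvári, 2020, Chapter 24). The second is the information-theoretic form of the lower bound for the index problem in one-way communication (see Kremer et al., 1999). What is new is the construction combining them. It makes the learner *minimize* conversions on contexts that a learner acting on the full context would simply decline.

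In Box B, the program with optimistic rewards and costs follows Agrawal and Devanur (2014). Global thinning follows Hutchinson et al. (2024), and comparing squared losses to information is the idea of Russo and Van Roy (2014). The new ingredients are the floor $\rho_{ij}r_j^+$ on the optimistic costs and the cellwise thinning. Together they bound the loss in each cell by the information actually collected there, however strongly the cell is thinned; see (13).

## 5 Analysis for an Unknown Context Distribution $\nu$

For unknown $\nu$, the bound of Li and Stoltz (2022, Theorem 2) grows with the number of contexts. Dual strategies acting on the full context avoid this dependence (Chzhen et al., 2023). For policies acting on segments, a factor $\sqrt N$ is unavoidable, even when the conversion probabilities are known.

**Theorem 4.** *Suppose that $\nu$ is unknown.*

*(i) Let $N\ge1$, $K=2^k$ with $k\ge1$, $B\ge1$, $1\le V\le T$ and $D\in[1,\infty]$. There are a problem with $d=1$ and $\varphi\equiv0$, and a segmentation $g$ with $N$ segments and spread at most $D$, with the following property. For every feasible $g$-policy, some $\nu$ satisfies $\mathrm{OPT}\le V$ and*
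$$\mathrm{OPT}_g-\mathrm{REW}\ge10^{-2}\min\bigl\{V,\ \sqrt{Nk\,VD^\star}\bigr\}.$$

*(ii) Under the other assumptions of Theorem 3, the policy of Box B, run with the bounds of Appendix D.2, satisfies (6) with $\Gamma$ replaced by the quantity $\Gamma'$ of (17). For $\|\Theta\|\le2$, we have $\Gamma'=\widetilde O\bigl(m^2+N\ln(K+1)\bigr)$.*

Together with Theorem 2, this gives the minimax regret
$$\widetilde\Theta\Bigl(\min\Bigl\{V,\ \sqrt{(m^2+N\ln K)\,VD^\star}\Bigr\}\Bigr)$$
for $K\ge2^m$ and $d\le m^2+N\ln K$.

## 6 Future Work

*First,* the factor $m$ in Theorem 2 uses exponentially many actions, as is usual for linear bandits. We do not determine the optimal dependence on $m$ for small action sets.

*Second,* our segmentations are fixed in advance. It remains to find how many data-dependent changes of segmentation are needed to remove the factor $\sqrt{D^\star}$.

*Third,* our bounds match for parameter sets of constant radius. We did not optimize the dependence on $\kappa$, nor the dependence on $d$ when $d$ is very large.

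---

# Supplementary Material

Appendices A, B, C and D prove Theorems 1, 2, 3 and 4, respectively.

## A The Ratio $1/D$: Proof of Theorem 1

**Part (i).** Let $W_t$ be the value of (2). Li and Stoltz (2022, Appendix B.3) show that, with probability at least $1-2\delta$, we have $P\le U_{t-1}$ for all $t\ge2$ and
$$\sum_{t\le T}r(a_t,x_t)y_t\ge\sum_{t=2}^TW_t-E_T-\sqrt{2T\ln(4/\delta)}.$$
Their argument uses only three facts about the policy of round $t$: it is chosen before $x_t$, its expected costs under $U_{t-1}$ are at most $B'/T$, and its expected reward under $U_{t-1}$ is $W_t$. It therefore applies to (2).

When $P\le U_{t-1}$, the vector
$$\pi_j=\frac{B'}{B}\,\frac{r_j}{D\,r_j[U_{t-1}]}\,\pi_j^\star\qquad(\text{with }0/0=0)$$
belongs to $\Pi$. It is feasible for (2), because $c_{ij}[U_{t-1}]\le D\rho_{ij}\,r_j[U_{t-1}]$ and $\rho_{ij}r_j\le c_{ij}$. Hence $W_t\ge B'\,\mathrm{OPT}_g/(BDT)$. We conclude by summing over $t$ and using $\mathrm{OPT}_g\le T$.

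**Part (ii).** Fix $p\in(0,1/4]$. Let $\mathcal X=\{0,1\}$ with $\nu(0)=p$. Define $\theta_\star$ by $\eta(\theta_\star)=p^2$, and let $\Theta=[\theta_\star,-\theta_\star]$, so that $\|\Theta\|>1$. The two actions $a$ and $a'$ have reward $1$, and their features and costs are as follows.

| | $x=0$ | $x=1$ |
|---|---|---|
| $a$ | $\varphi=0,\ c=1/D$ | $\varphi=1,\ c=1$ |
| $a'$ | $\varphi=0,\ c=1-p$ | $\varphi=0,\ c=1-p$ |

The single segment has spread $D$. Let $b_0=p/(2D)$, and let $T\ge2$ be large enough that $B'>0$.

*The benchmark.* Action $a$ has expected cost $p/(2D)+(1-p)p^2\ge b_0$ and expected reward at least $p/2$. It can thus absorb the whole budget, at a cost of at most $1/D+2p$ per unit of reward. Hence $\mathrm{OPT}_g\ge B/(1/D+2p)$.

*The policy.* We show by induction that $a$ is never played after round 1. If it was not played at rounds $2,\dots,t-1$, then $\Sigma_{t-1}\le\kappa\lambda+1$. Since $\kappa\lambda\ge4$,
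$$\varepsilon_{t-1}(a,1)\ge(\|\Theta\|+1/2)^{3/2}\sqrt{\kappa\lambda/(\kappa\lambda+1)}>1.$$
So $U_{t-1}(a,1)=1$, while $U_{t-1}=1/2$ at the other three pairs. In (2), the cost of $a$ per unit of reward is then
$$\frac{p/(2D)+1-p}{p/2+1-p}>1-p.$$
Action $a'$ costs exactly $1-p$ per unit of reward, and it can absorb the whole budget because $(1-p)/2\ge b_0$. Every solution of (2) therefore gives weight $0$ to $a$, which completes the induction.

The total reward is thus at most
$$1+\frac B{1-p}\le1+\frac{1/D+2p}{1-p}\,\mathrm{OPT}_g.$$
We conclude by taking $p$ small enough. ∎

## B The Lower Bound for Every Segmentation: Proof of Theorem 2

We may assume that the learner draws an action $a_t(s)$ for every segment $s$ before $x_t$ is drawn, and then plays $a_t(g(x_t))$. We include these draws in the history. Two standard facts are used here and in Appendix D.1.

**Testing.** Let $(\mathbb P_\sigma)$ be distributions of the history indexed by sign vectors. Suppose that $\mathrm{KL}(\mathbb P_\sigma,\mathbb P_{\sigma'})\le1/2$ whenever $\sigma$ and $\sigma'$ differ in one coordinate. By Pinsker's inequality, such pairs are at total variation distance at most $1/2$. Pairing the vectors along a coordinate $l$, we get, for every $\{\pm1\}$-valued statistic $Z$,
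$$\operatorname*{average}_\sigma\ \mathbb P_\sigma(Z\ne\sigma_l)\ge1/4.\tag{7}$$

**Penalized gains.** For $d=1$ and $\rho>0$, let $G(a,x)=P(a,x)\bigl(r(a,x)-c(a,x)/(2\rho)\bigr)$. A feasible policy satisfies
$$\mathrm{REW}\le\frac B{2\rho}+\sum_{t\le T}\mathbb E\bigl[G(a_t,x_t)\bigr].\tag{8}$$
For a static policy with expected total cost exactly $B$, the same relation holds with equality.

Let $H=\min\{D,\,V/(2B)\}$, so that $D^\star\le1+2H$. In B.1–B.4, we assume $H\ge4$, which gives $D^\star\le3H$.

### B.1 First Step: Construction of the Problem

Let $k=\lfloor m/2\rfloor$. Let $\mathcal U\subseteq\{\pm1\}^k$ be a maximal set whose distinct elements have inner products at most $k/2$. By Hoeffding's inequality, a given sign vector has inner product larger than $k/2$ with at most a fraction $e^{-k/8}$ of the cube. Maximality then gives $|\mathcal U|\ge e^{k/8}$.

Set
$$q=\frac1{20H},\qquad\Delta=\min\Bigl\{1,\ \frac k2\sqrt{\frac HV}\Bigr\},\qquad\mu_0=(1-q)\eta(1)+qH\eta(-\Delta),\qquad\rho=\frac B{V\mu_0}.$$
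We have $\mu_0\in[1/2,1]$, and therefore $H\rho\le2HB/V\le1$.

With probability $1-V/T$, the context is *idle*, and all rewards, costs and features are zero. Otherwise it is *active*, and consists of independent $\mathrm{Ber}(q)$ bits $(x_u)_{u\in\mathcal U}$.

The actions other than $a_{\rm null}$ are the pairs $(u,w)\in\mathcal U\times\{\pm1\}^k$. On an active context, $(u,w)$ has reward $1$, and
$$\begin{aligned}c&=\rho,&\varphi&=(u,0)/\sqrt k&&\text{if }x_u=0,\\ c&=H\rho,&\varphi&=(0,w)/\sqrt k&&\text{if }x_u=1\quad(\text{a heavy offer}).\end{aligned}$$
We append a zero coordinate if $m$ is odd. By construction, $K\le2^m$, $\mathrm{OPT}\le V$, and every segmentation has spread at most $H\le D$.

### B.2 Second Step: A Channel Missed by the Segmentation

Fix $g$ satisfying (5). In this step and the next, probabilities and expectations over a context are conditional on its being active. Let $\mu(s)$ be the probability of segment $s$, and ignore the segments with $\mu(s)=0$.

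Since the bits are independent, their mutual informations with the label satisfy
$$\sum_{u\in\mathcal U}\mathrm{MI}\bigl(x_u;g(x)\bigr)\le\mathrm{MI}\bigl(x;g(x)\bigr)\le\ln N.$$
Choose $u^\star$ with the smallest summand, and let $q_s=\mathbb P(x_{u^\star}=1\mid g(x)=s)$. Then
$$\sum_s\mu(s)q_s=q\qquad\text{and}\qquad\sum_s\mu(s)\,\mathrm{kl}(q_s,q)\le e^{-k/8}\ln N.$$

Call $s$ *typical* if $q_s\le2q$. The function $y\mapsto\ln y-1+1/y$ increases on $[1,\infty)$. Hence, on atypical segments,
$$\mathrm{kl}(q_s,q)\ge q_s\ln(q_s/q)-q_s+q\ge(\ln2-1/2)\,q_s\ge q_s/6.$$
Since $H\le V$, we have $q\Delta\ge1/(40V)$. Using (5) and $k\ge(m-1)/2$, we obtain
$$z:=\sum_{s\text{ atypical}}\mu(s)q_s\le\frac{6\cdot10^{-5}\,e^{1/16}}V\le\frac{q\Delta}{100}.\tag{9}$$

We consider the parameters $\theta_\sigma=(u^\star,-\Delta\sigma)/\sqrt k\in\Theta$, for $\sigma\in\{\pm1\}^k$. Under $\theta_\sigma$, always playing $(u^\star,\sigma)$ has expected total cost $V\rho\mu_0=B$. Its expected reward is therefore at most $\mathrm{OPT}_1$.

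### B.3 Third Step: Penalized Gains in Each Segment

Let $G_s(a)$ be the conditional expectation of $G(a,x)$ given segment $s$, under $\theta_\sigma$. Then
$$G_s(u^\star,w)=(1-q_s)\frac{\eta(1)}2-q_s\Bigl(\frac H2-1\Bigr)\,\eta\bigl(-\Delta+2\Delta\,\mathrm{ham}(w,\sigma)\bigr).$$
This quantity lies in $[\eta(1)/2-q_sH/2,\ \eta(1)/2]$. Heavy offers have negative gains. So every action with $u\ne u^\star$, as well as $a_{\rm null}$, satisfies $G_s\le\eta(1/2)/2<0.312$.

On a typical segment, $G_s(u^\star,w)\ge\eta(1)/2-1/20>0.315$ for all $w$. Any action on channel $u^\star$ is thus better there than all other actions.

Define $\hat w_t(s)=w$ if $a_t(s)=(u^\star,w)$, and $\hat w_t(s)=(1,\dots,1)$ otherwise. We have $H/2-1\ge H/4$, and $\dot\eta\ge1/6$ on $[-1,1]$. Therefore
$$G_s(u^\star,\sigma)-G_s(a_t(s))\ \ge\ \begin{cases}q_sH\Delta\;\mathrm{ham}(\hat w_t(s),\sigma)/12&\text{if }s\text{ is typical},\\ -q_sH/2&\text{otherwise.}\end{cases}\tag{10}$$

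### B.4 Fourth Step: Information Bound and Conclusion

A heavy offer has expected cost at least $H\rho\,\eta(-1)\ge H\rho/4$. By feasibility, the expected number of heavy offers is at most $4B/(H\rho)\le4V/H$, under every $\theta_\sigma$.

Flipping one coordinate of $\sigma$ changes the logit of a heavy offer by $2\Delta/k$, and changes nothing else. Since $\dot\eta\le1/4$, we have $\mathrm{kl}(\eta(y),\eta(y'))\le(y-y')^2/8$. The chain rule gives
$$\mathrm{KL}(\mathbb P_\sigma,\mathbb P_{\sigma'})\le\frac{4V}H\cdot\frac{\Delta^2}{2k^2}\le\frac12.$$
By (7), the average over $\sigma$ of $\mathbb E_\sigma[\mathrm{ham}(\hat w_t(s),\sigma)]$ is at least $1/4$, for all $t$ and $s$.

By (8) and the independence of $x_t$ from the draws $a_t(s)$,
$$\mathrm{OPT}_1-\mathrm{REW}\ge\frac VT\sum_{t\le T}\sum_s\mu(s)\,\mathbb E_\sigma\bigl[G_s(u^\star,\sigma)-G_s(a_t(s))\bigr].$$
By (10) and then (9), the average of the right-hand side over $\sigma$ is at least
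$$V\Bigl(\frac{(q-z)H\Delta}{48}-\frac{zH}2\Bigr)\ge VqH\Delta\Bigl(\frac{0.99}{48}-\frac1{200}\Bigr)=\frac{V\Delta}{1280}.$$
Finally, $k\ge m/3$ and $H\ge D^\star/3$ give $V\Delta\ge\min\{V,m\sqrt{VD^\star}\}/11$. Some $\sigma$ thus satisfies the claimed bound.

### B.5 The Case $H<4$

Here $D^\star\le9$, and the classical construction suffices. Take one active context, of probability $V/T$, and one idle context. All costs are zero. On the active context, action $w\in\{\pm1\}^m$ has reward $1$ and feature $w/\sqrt m$.

Let $\theta_\sigma=\Delta\sigma/\sqrt m$ with $\Delta=\min\{1,m/\sqrt V\}$. Neighboring sign vectors have divergence at most $V\Delta^2/(2m^2)\le1/2$. In an active round, playing $w$ instead of $\sigma$ loses at least $\Delta\,\mathrm{ham}(w,\sigma)/3$, and $a_{\rm null}$ is worse than every $w$. By (7), the average regret is at least $V\Delta/12\ge\min\{V,m\sqrt{VD^\star}\}/36$. ∎

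## C The Regret Bound for a Known Distribution: Proof of Theorem 3

The choice of $\tau$ gives
$$R_0:=\frac{\ell V}{\tau B}+\tau\min\{V,dDB\}=2\sqrt{\ell V\min\{V/B,\,dD\}}.$$
If $B_T\le0$, then $\mathrm{OPT}_g\le V\le R_0$, and we are done. We now assume $B_T>0$.

We analyze the *unstopped* policy, which skips Phase 0, and return to the actual policy in C.4. Let $\mathcal E_t$ be the event that, at round $t$, all $r_j$ and $c_{ij}$ lie between their lower and upper bounds. It is determined by the first $t-1$ rounds. Let $\mathcal E=\bigcap_{t\le T}\mathcal E_t$.

### C.1 First Step: Properties of the Confidence Bounds

The later steps use only (3) and the two properties
$$\mathbb P(\mathcal E)\ge1-2/T,\qquad\mathbb E\Bigl[\sum_{t\le T}I(\pi_t)\Bigr]\le\Gamma,\tag{11}$$
where $I(\pi_t)$ is computed with the uncertainties of round $t$. We check these for the bounds (4).

With $\delta=1/T$ and $\lambda=m\ln(2T)$, we have $\gamma_t\le\sqrt\lambda(\|\Theta\|+7/2)$ for $t\le T$. By Lemma 1, with probability at least $1-1/T$, we have $P^-\le P\le P^+$ at all rounds $t\ge2$. At round 1, this holds because $\beta/\sqrt{\kappa\lambda}\ge2\|\Theta\|$. This gives the first property in (11).

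Next, $I(\pi_t)$ is the conditional expectation of $h(a_t,x_t)$ given the past. The second property therefore follows from the last part of Lemma 1.

It remains to check (3). Let $y=\beta\|\varphi\|_{\Sigma_{t-1}^{-1}}$. As $\eta$ is $1/4$-Lipschitz and $\ln\eta$ is $1$-Lipschitz,
$$P^+-P^-\le y/2\qquad\text{and}\qquad(P^+-P^-)/P^+\le\ln(P^+/P^-)\le2y.$$
Both left-hand sides are also at most $1$, so
$$(P^+-P^-)^2/P^+\le h.\tag{12}$$
If $0\le f\le M$ on cell $j$, the Cauchy–Schwarz inequality then gives $(f_j[P^+]-f_j[P^-])^2\le Mf_j[P^+]\,I_j$. This is (3).

### C.2 Second Step: The Linear Program Is Optimistic

Let $\pi_j^\circ=(B_T/B)(1-\tau M_j)_+\,\pi_j^\star$ and $v=\sum_j\pi^\circ_jr_j$. The vector $\pi^\circ$ is supported on the cells used by the policy. Since $(1-y)(1+y)\le1$, it satisfies $\sum_j\pi_j^\circ\omega_jc_{ij}\le b$ for all $i$. We also have
$$v\le1,\qquad Tv\le V,\qquad v/b\le V/B.$$

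When $D<\infty$, (1) gives $r_jM_j\le D\sum_ic_{ij}$. Since also $M_j\le1$, we get $T\sum_j\pi_j^\star r_jM_j\le\min\{V,dDB\}$. As $B_T/B=1-\ell/(\tau B)$, it follows that
$$Tv\ge\mathrm{OPT}_g-R_0.$$
We may thus assume $v>0$.

On $\mathcal E_t$, we have $(r_j/r_j^+)\,\tilde c_{ij}\le\max\{c_{ij}^-,\rho_{ij}r_j\}\le c_{ij}$, with $0/0=0$. So the vector $(\pi_j^\circ r_j/r_j^+)_j$ is feasible in Phase 2, and its objective value is $v$. Hence $W\ge v$ on $\mathcal E_t$.

### C.3 Third Step: The Loss Due to Thinning

**Lemma 2.** *If (3) holds and $W>0$, then both candidates of Phase 3 satisfy $\sum_j\pi_j\omega_jc_{ij}^+\le b$ for all $i$. The selected one satisfies*
$$\xi(\pi_t)^2\le4\,I(\pi_t)\,\min\Bigl\{\frac DW,\ \frac1W+\frac1b\Bigr\}.$$

*Proof.* The cost inequalities follow from the definitions of $\alpha$ and $\alpha_j$. For either candidate,
$$\xi(\pi)=\frac1W\sum_j(\tilde\pi_j-\pi_j)r_j^++\frac1W\sum_j\pi_j(r_j^+-r_j^-).$$
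By (3), the Cauchy–Schwarz inequality and $\sum_j\pi_jr_j^+\le W$, the second term is at most $\sqrt{I(\pi)/W}$. We now bound the first term.

*Global thinning.* The first term equals $1-\alpha$. If $\alpha<1$, then some $i$ satisfies $\sum_j\pi_j\omega_jc_{ij}^+=b$, while $\sum_j\pi_j\omega_jc_{ij}^-\le\alpha b$. By (3), $M_{ij}\le1$ and $\omega_j\le2$,
$$(1-\alpha)b\le\sum_j\pi_j\omega_j\sqrt{c_{ij}^+I_j}\le\sqrt{2b\,I(\pi)}.$$
Thus $\xi(\pi)^2\le I(\pi)\bigl(\sqrt{1/W}+\sqrt{2/b}\bigr)^2\le3I(\pi)(1/W+1/b)$.

*Cellwise thinning, for $D<\infty$.* If $\alpha_j<1$, then some $i$ satisfies $c_{ij}^+>0$ and $\alpha_jc_{ij}^+=\tilde c_{ij}$. The inequality $\tilde c_{ij}\ge c_{ij}^-$ and (3) give
$$(1-\alpha_j)^2c_{ij}^+\le M_{ij}I_j.$$
The inequality $\tilde c_{ij}\ge\rho_{ij}r_j^+$ and (1) give
$$M_{ij}r_j^+\le D\alpha_jc_{ij}^+.$$
Combining the two, we obtain
$$(1-\alpha_j)^2\,r_j^+\le D\,\alpha_jI_j,\tag{13}$$
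which also holds when $\alpha_j=1$. By the Cauchy–Schwarz inequality,
$$\sum_j\tilde\pi_j(1-\alpha_j)r_j^+\le\sum_j\tilde\pi_j\sqrt{r_j^+\,D\alpha_jI_j}\le\sqrt{DW\,I(\pi)}.$$
Thus $\xi(\pi)^2\le(1+\sqrt D)^2I(\pi)/W\le4D\,I(\pi)/W$.

The selected candidate has the smaller of the two ratios, which proves the lemma. ∎

On $\mathcal E_t$, we have $W\ge v$ and $\xi(\pi_t)\le1$. By Lemma 2 and $v/b\le V/B$, the conditional expected reward at round $t$ then satisfies
$$\sum_j\pi_{t,j}\,r_j\ge(1-\xi(\pi_t))\,W\ge(1-\xi(\pi_t))\,v\ge v-2\sqrt{vD^\star I(\pi_t)}.\tag{14}$$

### C.4 Fourth Step: Stopping and Conclusion

We have $e^y\le1+y(1+y)$ for $y\in[0,1]$. On $\mathcal E_t$, Lemma 2 therefore gives
$$\mathbb E\bigl[e^{\tau c_i(a_t,x_t)y_t}\mid\text{past}\bigr]\le1+\tau\sum_j\pi_{t,j}\,\omega_jc_{ij}\le e^{\tau b}.$$
So $\exp\bigl(\tau\sum_{n\le t}\mathbf 1_{\mathcal E_n}(c_i(a_n,x_n)y_n-b)\bigr)$ is a supermartingale. By Markov's inequality,
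$$\mathbb P\Bigl(\mathcal E\ \text{ and }\ \sum_{t\le T}c_i(a_t,x_t)y_t>B-1/\tau\Bigr)\le e^{-(\ell-1)}=\frac1{dT}.$$
By a union bound over $i$ and (11), the actual and unstopped policies, run with the same randomness, coincide with probability at least $1-3/T$. Their expected rewards thus differ by at most $3$.

Summing (14) on $\mathcal E$, and using (11) with the Cauchy–Schwarz inequality, we conclude that
$$\mathrm{REW}\ge Tv-2-2\sqrt{Tv\,D^\star\Gamma}-3\ge\mathrm{OPT}_g-R_0-2\sqrt{\Gamma VD^\star}-5.\qquad∎$$

## D The Case of an Unknown Distribution: Proof of Theorem 4

### D.1 Lower Bound

Define $H$ as in Appendix B. Let $q=1/H$ if $H\ge4$, and $q=1$ otherwise. Set
$$\Delta=\min\bigl\{1/2,\ \sqrt{Nk/(6Vq)}\bigr\}.$$
Since $\varphi\equiv0$, we have $P\equiv1/2$. The actions other than $a_{\rm null}$ are the vectors $w\in\{\pm1\}^k$.

For $\sigma=(\sigma_{s,l})\in\{\pm1\}^{N\times k}$, define $\nu_\sigma$ as follows.

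- With probability $1-V/T$, the context is idle, with null rewards and costs. It is put in segment 1.
- Otherwise it is active, and its segment $s$ is uniform on $[N]$.
- An active context carries, with probability $q$, a *mark* $(l,e)$. Here $l$ is uniform on $[k]$, and the sign $e$ equals $\sigma_{s,l}$ with probability $(1+\Delta)/2$.

Clearly $\mathrm{OPT}\le V$. We say that $w$ *mismatches* a context if the context has a mark $(l,e)$ with $w_l\ne e$. For an active context in segment $s$, this has probability
$$p_s(w)=q\bigl((1-\Delta)/2+\Delta\,\mathrm{ham}(w,\sigma_s)\bigr)\le q.$$

Only the distribution of the contexts depends on $\sigma$. For $\Delta\le1/2$, we have $\mathrm{kl}\bigl(\frac{1+\Delta}2,\frac{1-\Delta}2\bigr)=\Delta\ln\frac{1+\Delta}{1-\Delta}\le3\Delta^2$. Neighboring sign vectors therefore have divergence at most $3Vq\Delta^2/(Nk)\le1/2$, and (7) applies.

**Case $H\ge4$.** On active contexts, rewards equal $1$. The cost is $H\rho$ in case of a mismatch and $\rho$ otherwise, where
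$$\rho=\frac{2B}{V\bigl(1+(H-1)q(1-\Delta)/2\bigr)}.$$
Then $H\rho\le1$, and the spread is at most $H\le D$. Playing $\sigma_s$ in each segment $s$ has expected total cost exactly $B$.

On an active context of segment $s$, the expected penalized gain of $w$ is $\bigl(1-(H-1)p_s(w)\bigr)/4$. It is nonnegative, so $a_{\rm null}$ is no better than any $w$. Compared with $\sigma_s$, action $w$ loses at least $3\Delta\,\mathrm{ham}(w,\sigma_s)/16$. By (7), (8) and $D^\star\le3H$, the average regret over $\sigma$ is at least
$$\frac{3V\Delta}{64}\ge\frac3{64\sqrt{18}}\min\bigl\{V,\sqrt{NkVD^\star}\bigr\}.$$

**Case $H<4$.** All costs are zero. On active contexts, the reward is $0$ in case of a mismatch and $1$ otherwise. Compared with $\sigma_s$, action $w$ loses $\Delta\,\mathrm{ham}(w,\sigma_s)/2$, and $a_{\rm null}$ is again no better than any $w$. By (7) and $D^\star\le9$, the average regret is at least
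$$\frac{V\Delta}8\ge\frac1{8\sqrt{54}}\min\bigl\{V,\sqrt{NkVD^\star}\bigr\}.$$

Both constants exceed $10^{-2}$. ∎

### D.2 Upper Bound

Steps C.2–C.4 are unchanged. It suffices to construct bounds that satisfy (3), and (11) with $\Gamma'$ in place of $\Gamma$.

**A deviation inequality.** Let $\hat\mu$ be the mean of $n$ i.i.d. variables in $[0,M]$ with expectation $\mu$. The Chernoff bound in $\mathrm{kl}$ form (Hoeffding, 1963, Theorem 1) and the inequality $\mathrm{kl}(p,p')\ge(\sqrt p-\sqrt{p'})^2$ give, for all $\zeta>0$,
$$\mathbb P\Bigl(\bigl|\sqrt{\hat\mu}-\sqrt\mu\bigr|>\sqrt{M\zeta/n}\Bigr)\le2e^{-\zeta}.\tag{15}$$

**Definition of the bounds.** Fix a cell $j$. Let $M=1$ if $f=r$, and $M=M_{ij}$ if $f=c_i$. At round 1, set $f_j^-=0$, $f_j^+=M$ and $I_j=1$. These bounds are valid and satisfy (3).

At round $t=n+1\ge2$, let $\hat\nu_n$ be the empirical distribution of $x_1,\dots,x_n$. Let $\hat f_j[\cdot]$ be $f_j[\cdot]$ computed under $\hat\nu_n$, and let $\hat h_{(a,s)}=\mathbb E_{X\sim\hat\nu_n}[h(a,X)\mathbf 1\{g(X)=s\}]$. With $\zeta=\ln(2(d+1)NKT^2)$, set
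$$f_j^\pm=\Bigl(\sqrt{\hat f_j[P^\pm]}\pm\sqrt{M\zeta/n}\Bigr)_+^2,\qquad I_j=8\hat h_j+32\zeta/n.$$

**Validity.** Apply (15) to $\hat f_j[P]$, for all $f$, $j$ and $n<T$. By a union bound, the total failure probability is at most $1/T$. As in C.1, $P^-\le P\le P^+$ holds at all rounds with probability at least $1-1/T$. Hence $\mathbb P(\mathcal E)\ge1-2/T$.

**Condition (3).** By (12), we have $(\sqrt{P^+}-\sqrt{P^-})^2\le h$. The triangle inequality in $L^2(\hat\nu_n)$ then gives
$$\sqrt{f_j^+}-\sqrt{f_j^-}\le\sqrt{M\hat h_j}+2\sqrt{M\zeta/n}.$$
Therefore $(f_j^+-f_j^-)^2\le4f_j^+\bigl(\sqrt{f_j^+}-\sqrt{f_j^-}\bigr)^2\le Mf_j^+I_j$.

**Sum of the uncertainties.** Both $\pi_t$ and $h$ depend on $x_1,\dots,x_n$, so we need a uniform comparison of $\hat\nu_n$ with $\nu$. Consider the functions
$$F(x)=\min\bigl\{1,\ \|\varphi(a(g(x)),x)\|_A^2\bigr\},\qquad a(\cdot)\in\mathcal A^N,\quad0\preceq A\preceq\beta^2\,\mathrm{Id}.$$
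By the usual volume bound, these matrices admit a $1/T$-net in operator norm with at most $(1+2\beta^2T)^{m^2}$ elements. Since $\|\varphi\|\le1$, this yields a $1/T$-net of the functions in supremum norm. Let
$$\zeta'=\ln\bigl(2T^2(K+1)^N(1+2\beta^2T)^{m^2}\bigr).$$
By (15) and a union bound over the net and over $n$, with probability at least $1-1/T$,
$$\mathbb E_{\hat\nu_n}[F]\le2\,\mathbb E_\nu[F]+2\zeta'/n+3/T\qquad\text{for all }F\text{ and all }1\le n<T.\tag{16}$$

This inequality extends to convex combinations of the functions $F$. Every element of $\Pi$ is a mixture of deterministic maps from segments to actions, and $\beta^2\Sigma_{t-1}^{-1}\preceq\beta^2\mathrm{Id}$. So (16) applies to
$$F_t(x)=\sum_a\pi_{t,(a,g(x))}\,h(a,x).$$

Since $\sum_j\pi_{t,j}\le N$, we have $I(\pi_1)\le N$ and, for $t\ge2$,
$$I(\pi_t)\le8\,\mathbb E_{\hat\nu_{t-1}}[F_t]+32N\zeta/(t-1).$$
As in C.1, the sum of the $\mathbb E_\nu[F_t]$ has expectation at most $\Gamma$. When (16) fails, we use $F_t\le1$. Altogether,
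$$\mathbb E\Bigl[\sum_{t\le T}I(\pi_t)\Bigr]\le\Gamma':=16\Gamma+N+32+(16\zeta'+32N\zeta)(1+\ln T).\tag{17}$$
This is the second property in (11), with $\Gamma'$ in place of $\Gamma$, and the proof is complete. ∎
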